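# Spike-Optimal Position Coding Across Scales Forces Hyperbolic Geometry

Claude

*Autonomous unpublished manuscript*

## Abstract

Hyperbolic geometry has been reported in hippocampal activity, and recent theory attributes it to an assumed distribution of place-field widths. Here we derive it from an optimality principle. We consider independent Poisson neurons with bounded rates, with or without spontaneous firing. One set of tuning curves must serve environments of every size $L$, with at most $(c+o(1))\log L$ evoked spikes expected at each location.

First, we determine the smallest possible growth exponent of every moment of the decoding error, over all such codes and all decoders. Next, we consider budgets that beat guessing but do not exceed the threshold for bounded error. Every optimal code in this range has the geometry of a horosphere in hyperbolic space of curvature $-1/c^2$, to leading order and for typical pairs of locations at every large scale. This holds for fixed populations with arbitrary tuning, and for single-field cells recruited by their centers. Finally, we show that a uniform version of this geometry lets a fixed population within the budget attain the optimum by Hopfield-type recall. We construct optimal multi-field codes in which only slightly more than $\log L$ cells vary in any environment, and show that $O(\log L)$ cells do not suffice in the above range.

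## 1. Introduction

An animal does not know in advance how large its environment will be. The hippocampus represents position in a small box and along a tunnel hundreds of meters long, and in large spaces its cells have several fields of different sizes (Rich et al., 2014; Eliav et al., 2021). Zhang et al. (2023) report that hippocampal activity has a hyperbolic geometry.

Wu et al. (2026) propose a theory of this observation. They start from Gaussian tuning curves with exponentially distributed widths, study the hyperbolicity of the induced stimulus distance, and relate Bayesian decoding to associative memory. They leave open whether hyperbolic structure follows from a general biological constraint, and what happens when cells have several fields. We take the constraint to be the number of spikes and ask three questions: **(i)** how accurately can one code represent environments of all sizes on a given spike budget, **(ii)** does the optimum determine the population geometry, and **(iii)** does that geometry in turn guarantee optimal decoding?

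For **(i)**, we solve the problem for independent Poisson neurons whose mean counts lie between a spontaneous level and a peak level. Suppose that at most $(c+o(1))\log L$ evoked spikes are expected at each location of each environment of side $L$. Then the best growth exponent of the $p$-th moment of the error is $\max\{p-E(c),0\}$, with $E(c)$ explicit (Theorem 4.1). The lower bound assumes nothing about the number, shape or arrangement of fields.

For **(ii)**, we prove a rigidity theorem for $0<E(c)\le p$. It covers fixed populations with arbitrary tuning curves, and single-field cells recruited by their centers. In every optimal code of either kind, typical locations a large distance $r$ apart have population distance $(2c+o(1))\log r$. To leading order, this is their distance as points of a horosphere in hyperbolic space of curvature $-1/c^2$ (Theorem 4.2). Thus the spike budget is the radius of curvature.

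For **(iii)**, we show that a fixed population within the budget attains the optimum by template matching whenever its squared Euclidean distances have this geometry for all distant pairs (Theorem 4.3). We give single-field and multi-field constructions, and determine the order of the number of cells needed (Corollary 4.4 and Theorem 4.5).

**Organization.** Section 2 defines the model and Section 3 the geometry. Section 4 states the results, which Section 5 discusses. Limitations, notation and related work are in Appendices A–C. Complete proofs are in Appendices D and E.

## 2. Neural Coding Across Environments

### 2.1. Tuning Curves and Recruitment

Fix a dimension $D\ge1$ and numbers $0\le b<a<\infty$. Cell $i$ of a countable population has a Borel tuning curve $\lambda_i:\mathbb R^D\to[b,a]$. At location $s$, the spike counts in the observation window are independent, with
$$n_i\mid s\sim\mathrm{Poisson}(\lambda_i(s)).$$
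Here $b$ is the spontaneous level and $a$ the peak level. Wu et al. (2026) take $b=0$.

An *environment* is a half-open axis-parallel cube $Q$ of side $L\ge1$. We write $3Q$ for the concentric cube of side $3L$, and similarly for other factors.

**Definition 2.1 (Scalable code).** A scalable code consists of tuning curves and, for each environment $Q$, a set $\mathcal N(Q)$ of recruited cells, such that $\mathcal N(Q')\subseteq\mathcal N(Q)$ whenever $Q'\subseteq Q$.

When an environment grows, cells may be added, and those already present keep their tuning. Two cases are of particular interest.

- **Type F (fixed population).** Every cell is always available. The tuning curves are arbitrary.
- **Type P (place-cell recruitment).** Cell $i$ has a center $s_i$, and $\mathcal N(Q)=\{i:s_i\in3Q\}$. For $b<u<a$, each nonempty set $B=\{\lambda_i>u\}$ is bounded and convex, and contains the closed ball of radius $\operatorname{diam}(B)/\Lambda$ about $s_i$. The constant $\Lambda$ is the same for all cells.

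Type P includes isotropic Gaussian fields with arbitrary centers, widths and admissible amplitudes. The margin in $3Q$ removes edge effects.

### 2.2. From Spike Cost to Decoding Error

**Cost.** We charge a cell for firing above its own baseline in the environment:
$$C(L)=\sup_{Q}\ \sup_{s\in Q}\sum_{i\in\mathcal N(Q)}\Big(\lambda_i(s)-\inf_Q\lambda_i\Big),\tag{2.1}$$
where $Q$ ranges over environments of side $L$. The function $C$ is nondecreasing. A code has *budget* $c>0$ if $C(L)\le(c+o(1))\log L$ as $L\to\infty$.

**Remark 2.2.** One may instead charge for all firing above the spontaneous level, by summing $\lambda_i(s)-b$ over the recruited cells (for type F, over the cells that vary on $Q$). This cost is at least (2.1), and our constructions meet their budget for it too. All results therefore hold with either cost.

**Error.** Let $S$ be uniform on $Q$. A decoder $\hat s$ knows $Q$ and sees the counts of the cells in $\mathcal N(Q)$. For $p>0$, define
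$$R_p(L)=\sup_Q\inf_{\hat s}\mathbb E|\hat s-S|^p,\qquad \theta_p=\limsup_{L\to\infty}\frac{\log(1+R_p(L))}{\log L}.$$
For $p=2$ the inner infimum is the minimum mean squared error. Guessing gives the exponent $p$, and bounded error gives $\theta_p=0$.

## 3. Preliminary on Hyperbolic Geometry

**Horospheres.** Hyperbolic space of curvature $-1/c^2$ is the half-space $\mathbb R^D\times(0,\infty)$ with metric $c^2(|ds|^2+d\sigma^2)/\sigma^2$. The set $\{\sigma=1\}$ is a horosphere. The hyperbolic distance between $(s,1)$ and $(s',1)$ is
$$d_{\mathbb H}(s,s')=2c\operatorname{arsinh}\frac{|s-s'|}{2}=2c\log(1+|s-s'|)+O(1).$$
It satisfies Gromov's four-point condition with a constant depending only on $c$ (Bridson and Haefliger, 1999).

**Population distances.** For $s,s'\in Q$, put
$$d_1^Q(s,s')=\sum_{i\in\mathcal N(Q)}|\lambda_i(s)-\lambda_i(s')|,\qquad d_2^Q(s,s')=\frac1{a-b}\sum_{i\in\mathcal N(Q)}(\lambda_i(s)-\lambda_i(s'))^2.$$
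The second is the squared Euclidean dissimilarity of representational similarity analysis. For type F, neither depends on $Q$. We always have
$$d_2^Q\le d_1^Q\le2C(L).\tag{3.1}$$

Points sampled independently from $Q$ probe only the scale $L$, so we test all scales separately. For $\ell=L2^{-k}\ge1$, with $k\ge0$ an integer, an *$\ell$-pair* in $Q$ is drawn as follows. Choose a dyadic subcube of side $\ell$ uniformly, and then choose two independent uniform points in it.

**Definition 3.1.** A population distance $d$ is *statistically hyperbolic with curvature $-1/c^2$* if, for an $\ell$-pair $(S,S')$ in $Q$,
$$\mathbb E\big|d^Q(S,S')-d_{\mathbb H}(S,S')\big|=o(\log\ell)\qquad(\ell\to\infty),$$
uniformly in $Q$ and $k$. For type F, it is *uniformly hyperbolic* with that curvature if $|d(s,s')-d_{\mathbb H}(s,s')|=o(\log|s-s'|)$ uniformly as $|s-s'|\to\infty$.

In particular, sample four points hierarchically, so that each pair is an $\ell$-pair for some large $\ell$ of its own. Statistical hyperbolicity makes their expected four-point excess $o(\log L)$, whereas the distance across the environment is of order $\log L$.

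## 4. Geometry of Optimal Population Codes

### 4.1. The Cost of Accuracy

For $0<\varrho\le1$, define
$$G(\varrho)=a+\varrho b-(1+\varrho)\,a^{\frac1{1+\varrho}}b^{\frac{\varrho}{1+\varrho}},\qquad E(c)=\sup_{0<\varrho\le1}\Big\{\frac{c\,G(\varrho)}{a-b}-\varrho D\Big\}.$$
The function $E$ is nonnegative, convex, nondecreasing and unbounded. For $b=0$, it is $E(c)=c$.

**Theorem 4.1.** *Every scalable code with budget $c$ satisfies*
$$\theta_p\ge\max\{p-E(c),0\}\qquad\text{for all }p>0.$$
*For every $c>0$, there are codes of type F and of type P with budget $c$ that attain equality for all $p$ at once. For these codes, $R_p$ is bounded whenever $p<E(c)$.*

*Proof Sketch.* Lower the peak rate and shorten the window. A decoder whose large errors are rare enough still locates the animal coarsely in this weakened population. Once a subcube is known, the baseline firing in that subcube can be restored artificially, so only the subcube's own spike cost matters at the next step. Iteration recovers almost all the digits of the position. The weakened population must therefore carry about $D\log L$ nats, which bounds $c$ from below. The proof is in Appendices E.1–E.3 and E.7. ∎

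Write $K(x|y)=x\log(x/y)-x+y$ for the Poisson relative entropy. The theorem exhibits two thresholds:
$$c_0=\frac{D(a-b)}{K(a|b)},\qquad c_*=(a-b)\inf_{0<\varrho\le1}\frac{p+\varrho D}{G(\varrho)},$$
with $c_0=0$ when $b=0$. For $c\le c_0$, no code improves on the exponent of guessing. For $c_0<c<c_*$, the best exponent lies strictly between $0$ and $p$. For $c>c_*$, bounded error is possible.

### 4.2. From Optimality to Hyperbolicity

Call a code with budget $c$ *efficient* if, for some $p$,
$$0<E(c)\le p\qquad\text{and}\qquad\theta_p=p-E(c).$$
The first condition says that $c_0<c\le c_*$. In particular, a code that achieves error $L^{o(1)}$ on the least possible budget is efficient.

**Theorem 4.2.** *For every efficient code of type F or P with budget $c$, the distance $d_1$ is statistically hyperbolic with curvature $-1/c^2$. If $b>0$, so is $d_2$.*

*Proof Sketch.* Near-equality in the information bound behind Theorem 4.1 forces typical locations to spend their whole budget on almost disjoint sets of cells. This happens in every large cube, and gives the lower bound on distances at each scale. For type F, the upper bound is immediate from the budget. For type P, one must also show that the cells recruited by a large environment add little to the distance between nearby points. See Appendix E.4. ∎

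**Remark.** For squared error in the plane, the critical curvature $-1/c_*^2$ has a closed form. If $b=0$, then $c_*=2$ and the curvature is $-1/4$. If $b>0$, then
$$c_*=\frac{2(a-b)}{K(v|a)},\qquad v=\frac{a-b}{\log(a/b)}.$$
For example, $a/b=100$ gives $c_*\approx4.36$. The formula is derived after Lemma D.1.

### 4.3. From Hyperbolicity to Recall

Partition $Q$ into equal subcubes with side in $[\frac12,1]$, and call their centers *templates*. Recall returns
$$\hat s\in\operatorname*{argmax}_{t}\Big\{\langle n,\lambda(t)\rangle-\tfrac12\|\lambda(t)\|_2^2\Big\},\tag{4.1}$$
where $t$ ranges over the templates. This is the zero-temperature limit of a modern Hopfield update with stored patterns $\lambda(t)$ and a norm bias. For infinite populations, differences of scores are computed cell by cell. They converge absolutely almost surely by (3.1).

**Theorem 4.3.** *Suppose that a code of type F has budget $c$, and that $d_2$ is uniformly hyperbolic with curvature $-1/c^2$. For each $E'<E(c)$ there is a constant $A$ such that the decoder (4.1) satisfies*
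$$\Pr\big[\,|\hat s-s|\ge r\ \big|\ s\,\big]\le A\,r^{-E'}$$
*for every environment $Q$, every $s\in Q$ and every $r\ge1$. Hence $\theta_p=\max\{p-E(c),0\}$ for all $p$, and $R_p$ is bounded for $p<E(c)$.*

The proof is in Appendix E.5.

### 4.4. Place Fields and Population Size

Optimality also constrains individual cells. Let
$$g_i^Q(s)=\frac{\lambda_i(s)-\inf_Q\lambda_i}{a-b}\in[0,1]\qquad(s\in Q),$$
and let $N(Q)$ be the number of recruited cells that vary on $Q$. Define the *field radius* of cell $i$ at $s$ by
$$\sigma_i(s)=\inf\{|s'-s|_\infty:\lambda_i(s')<\lambda_i(s)-\tfrac12(a-b)\},\qquad\inf\emptyset=\infty.$$

**Corollary 4.4.** *Consider an efficient scalable code with budget $c$, and let $S$ be uniform on $Q$. The following hold as $L\to\infty$, uniformly in $Q$.*

1. *$N(Q)/\log L\to\infty$.*
2. *If $b>0$, evoked firing is asymptotically all-or-none: $\mathbb E\sum_{i\in\mathcal N(Q)} g_i^Q(S)(1-g_i^Q(S))=o(\log L)$.*
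3. *If $b>0$ and the code has type F, then*
$$\mathbb E\Big|\#\{i:\sigma_i(S)\le L\}-\frac{c}{a-b}\log L\Big|=o(\log L).$$

**Theorem 4.5.** *Fix $c>0$.*

1. *There is a single-field population with $C(L)\le c\log L+O(1)$ and $N(Q)=O(L^D)$ under both rules F and P. Under rule F, $d_1=d_2=d_{\mathbb H}+O(1)$ for all pairs.*
2. *For every function $\omega(L)\to\infty$, there is a multi-field code of type F with $C(L)\le c\log L+O(1)$ and $N(Q)\le\omega(L)\log L$ for large $L$. Its distance $d_1=d_2$ is uniformly hyperbolic with curvature $-1/c^2$.*

*All these codes satisfy the conclusions of Theorem 4.3.*

The proofs are in Appendices E.6 and E.7. The second construction shows that Corollary 4.4(1) is sharp.

## 5. Discussion

**Curvature as a Spike Budget.** The definitions of cost and error make no reference to negative curvature or to hippocampal anatomy. Hyperbolic geometry arises because the same tuning curves must be economical at all scales. The argument therefore applies to any Euclidean variable of unknown range that is encoded as in Section 2.

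**Field Sizes.** By Corollary 4.4(3), the number of active fields with radius below $r$ grows in proportion to $\log r$. For single fields, this is the mean count produced by a width density proportional to $\sigma^{-D-1}$, which is the volume form of the half-space in Section 3. An exponential width law at fixed cell density gives a bounded mean count. Recordings over a wide range of environment sizes could distinguish the two.

**Multiple Fields.** Merging fields onto shared cells preserves the leading-order geometry, the budget and the error exponent. It reduces the number of varying cells from order $L^D$ to almost $\log L$. The number of resolvable locations is then almost exponential in the number of these cells.

**Future Directions.** Natural next cases are correlated noise and a cost averaged over locations. It would also be useful to find a local plasticity rule that produces an efficient code.

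# Supplementary Materials

## A. Limitations

The results are asymptotic and assume independent Poisson counts. Spontaneous spikes affect decoding but are not charged. The budget must hold at every location, which excludes the unbounded local fluctuations of an infinite Poisson sample of field centers.

The lower bound concerns one code used at all sizes, and $\theta_p$ is a limit superior. We make no claim about codes designed for a single size.

Theorem 4.2 concerns typical pairs, while Theorem 4.3 assumes control of all distant pairs, so the two are not exact converses. The error in Theorem 4.2 is $o(\log\ell)$ and is not claimed to be bounded.

Our distances are sums over cells. They differ from the logarithm of an inner product used by Wu et al. (2026), and we use none of that paper's theorems.

## B. Table of Notations

| Symbol | Description |
|---|---|
| $b,\ a$ | Spontaneous and peak mean counts |
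| $c,\ \nu=c/(a-b)$ | Budget in spikes and in fully active cells |
| $f_i=(\lambda_i-b)/(a-b)$ | Normalized tuning curve |
| $\underline f_i^Q=\inf_Qf_i$ | Baseline in $Q$ |
| $g_i^Q=f_i-\underline f_i^Q$ | Evoked part in $Q$ |
| $C(L),\ R_p(L),\ \theta_p$ | Cost, risk and growth exponent |
| $H,\ I$ | Entropy and mutual information, in nats |

When the cube is clear, we omit the superscript $Q$, and sums over cells run over $\mathcal N(Q)$. The budget then reads $\sum_i g_i(s)\le(\nu+o(1))\log L$.

## C. Related Works

**Hyperbolic Population Geometry.** Zhang et al. (2023) give empirical evidence and compare the positional information of model place-cell populations. Wu et al. (2026) pose the questions from which this paper starts. Both work within specified families of tuning curves. The correspondence between power laws and hyperbolic volume is familiar from network science (Krioukov et al., 2010).

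**Optimal Population Codes.** Bethge et al. (2002) show why rare large errors make Fisher information inadequate. Kim et al. (2020) optimize the width of a homogeneous bump code. Their optimum uses logarithmically many spikes because of the event that no cell fires, and our argument for $b=0$ uses the same kind of event. Multiscale codes are studied by Sreenivasan and Fiete (2011) and Wei et al. (2013). Howard and Shankar (2016) use ignorance of the relevant scale as a design principle.

**Information Theory.** Several of our tools come from this field.

- The function $E(c)$ is the low-duty-cycle form of the reliability function of the Poisson channel (Wyner, 1988).
- Our single-field construction is a spatial analogue of the repeated pulse-position code of Sahai (2006). Sahai and Mitter (2006) connect the reliability of tree codes with moment bounds.
- The merging of fields adapts the linear tree-code argument of Schulman (1996).
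- Decoding successive digits under a weakened channel follows Pinsker (1967) and Sahai (2008).
- Splitting the observation window follows Shannon, Gallager and Berlekamp (1967).

A block-coding converse does not directly give Theorem 4.1, because a small error moment requires high reliability only for the leading digits. Merhav (2012) discusses this obstacle for Gaussian noise and a single parameter range, and Weinberger and Merhav (2016) review Burnashev's bounds in that setting. Converses for tree codes assume an encoder that is causal in the digits, whereas our tuning curves have no prescribed hierarchy. The contributions here are the exact law for all scalable codes and the geometric description of the codes that attain it.

## D. Technical Tools

Assume $b>0$ throughout this appendix. The function $K$ is jointly convex and vanishes on the diagonal. For $v\in(b,a)$ and $\tau\in(0,1]$, define the *weakened population* by independent counts
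$$Y_i\mid s\sim\mathrm{Poisson}\big(\tau[b+(v-b)f_i(s)]\big),\tag{D.1}$$
and put
$$\Gamma(v,\tau)=\tau K(v|a)+(1-\tau)G(1).$$
This quantity is strictly decreasing in $v$.

**Lemma D.1.** *If $E(c)>0$, there are $v_*\in[\sqrt{ab},a)$ and $\tau_*\in(0,1]$ with*
$$\nu\Gamma(v_*,\tau_*)=E(c),\qquad\nu\tau_*K(v_*|b)=D.$$
*Moreover, either $\tau_*=1$, or $v_*=\sqrt{ab}$ and $E(c)=\nu G(1)-D$.*

*Proof.* The minimum of $K(v|a)+\varrho K(v|b)$ over $v$ is $G(\varrho)$, attained at $v_\varrho=a^{1/(1+\varrho)}b^{\varrho/(1+\varrho)}$. Hence $G$ is concave, $G(0)=0$ and $G'(\varrho)=K(v_\varrho|b)$.

Since $E(c)>0$, the function $\nu G(\varrho)-\varrho D$ has a maximizer $\varrho_*\in(0,1]$. Put $v_*=v_{\varrho_*}$. Then $\nu K(v_*|b)\ge D$, with equality if $\varrho_*<1$. Set $\tau_*=D/(\nu K(v_*|b))$.

If $\varrho_*<1$, then $\tau_*=1$ and $\nu\Gamma=\nu G(\varrho_*)-\varrho_*D$. If $\varrho_*=1$, then $\Gamma=G(1)-\tau_*K(v_*|b)$, so $\nu\Gamma=\nu G(1)-D$. ∎

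The formula for $c_0$ follows from $G'(0)=K(a|b)$. For the formula after Theorem 4.2, the logarithmic mean $v$ of $a$ and $b$ lies in $(\sqrt{ab},a)$ and satisfies $K(v|a)=K(v|b)$. Taking $\nu=D/K(v|b)$ makes the corresponding $\varrho$ a maximizer, with $E(c)=D$. This identifies $c_*$ when $p=D$.

**Lemma D.2 (Change of measure).** *Let $P_u$ and $P_w$ be product Poisson laws with means $Tu_i$ and $Tw_i$. Assume $0\le T\le1$, $u_i,w_i\in[b,a]$ and $\sum_i|u_i-w_i|\le2am$. For every event $F$ and every $\delta>0$,*
$$P_w(F)\le\exp\Big(T\sum_iK(w_i|u_i)+\delta m\Big)P_u(F)+\frac{2a^3}{b^2\delta^2m}.$$

*Proof.* For finitely many cells, the log-likelihood ratio under $P_w$ has mean $T\sum K(w_i|u_i)$ and variance
$$T\sum w_i\log^2(w_i/u_i)\le\frac a{b^2}\sum(w_i-u_i)^2\le\frac{2a^3m}{b^2}.$$
Apply Chebyshev's inequality. For infinitely many cells, approximate $F$ by cylinder events in the measure $P_u+P_w$. ∎

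**Lemma D.3 (Information bound).** *Let $S$ be uniform on $Q$, and let $Y=(Y_i)_{i\in\mathcal N(Q)}$ be as in (D.1). Put $\mu=(v-b)^2/(2v)$. Then $\mu\le K(v|b)$ and*
$$I(S;Y)\le\tau\Big[(K(v|b)-\mu)\sum_i\mathbb Eg_i(S)+\mu\sum_i\operatorname{Var}g_i(S)\Big].$$

*Proof.* The counts $Y_i$ are obtained by adding independent noise to Poisson counts with means $\tau x_i$, where $x_i=b+(v-b)g_i(S)$. Bound the information in the latter by their average divergence from the product Poisson law with means $\tau\mathbb Ex_i$. With $\phi(g)=K(b+(v-b)g\,|\,b)$, this gives
$$I(S;Y)\le\tau\sum_i\mathbb EK(x_i|\mathbb Ex_i)=\tau\sum_i\big[\mathbb E\phi(g_i)-\phi(\mathbb Eg_i)\big].$$
We have $\phi(0)=\phi'(0)=0$ and $\phi''\ge2\mu$ on $[0,1]$. Thus $\phi_1(g)=\phi(g)-\mu g^2$ is convex, and $0\le\phi_1(g)\le g\phi_1(1)$. Substitute $\phi=\phi_1+\mu g^2$. ∎

## E. Proof of Main Text Results

### E.1. One Refinement Step

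**Lemma E.1.** *Let $b>0$. Fix $v\in(b,a)$, $\tau\in(0,1]$ and $\delta>0$, and write $\Gamma=\Gamma(v,\tau)$. Suppose that $\sum_i g_i(s)\le m$ throughout a cube $Q$. Let $S$ be uniform on $Q$, and suppose that some decoder of the true counts satisfies*
$$\Pr[|\hat s-S|>r]\le e^{-(\Gamma+3\delta)m}.$$
*Then a randomized estimator $S^*$ based on the weakened counts of $\mathcal N(Q)$ satisfies $\Pr[|S^*-S|>2r]=O(1/m)$. The implied constant depends only on $a,b,\delta$.*

*Proof.* We may assume that $m$ is large. For a count vector $y$, define
$$F_s(y)=\Pr[|\hat s(y+n')-s|>r],$$
where the $n_i'$ are independent Poisson variables with means $(1-\tau)\lambda_i(s)$. Put
$$\varepsilon=e^{-((1-\tau)G(1)+\delta)m},\qquad\mathcal G(y)=\{s\in Q:F_s(y)\le\varepsilon\}.$$

*Step 1: $\mathcal G(y)$ has diameter at most $2r$.* Take $s,s'\in Q$ with $|s-s'|>2r$. Write $f_i=f_i(s)$ and $f_i'=f_i(s')$, and set
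$$w_i=a\min(f_i,f_i')+\sqrt{ab}\,|f_i-f_i'|+b\,(1-\max(f_i,f_i')).$$
Both $\sum(f_i-f_i')_+$ and $\sum(f_i'-f_i)_+$ are at most $m$. Hence $\sum|w_i-\lambda_i(s)|\le2am$, and joint convexity gives
$$\sum_iK(w_i|\lambda_i(s))\le mK(\sqrt{ab}\,|\,a)+mK(\sqrt{ab}\,|\,b)=mG(1).$$
The same bounds hold for $s'$.

Whatever the value of $n'$, the estimate $\hat s(y+n')$ is more than $r$ from $s$ or from $s'$. One of these two events has probability at least $1/2$ under the Poisson law with means $(1-\tau)w_i$. Lemma D.2, applied with $\delta/2$, yields
$$\max\{F_s(y),F_{s'}(y)\}\ge\tfrac14e^{-((1-\tau)G(1)+\delta/2)m}>\varepsilon.$$

*Step 2: restoring the baseline.* Add to $Y_i$ an independent Poisson count with mean $\tau(a-v)\underline f_i$. This uses $Q$ but not $S$. Given $S=s$, the result $\widetilde Y_i$ is Poisson with mean $\tau\widetilde\lambda_i$, where
$$(\widetilde\lambda_i,\lambda_i(s))=g_i(s)\,(v,a)+\underline f_i\,(a,a)+(1-f_i(s))\,(b,b).$$
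This is a convex combination. Therefore $\sum K(\widetilde\lambda_i|\lambda_i(s))\le mK(v|a)$ and $\sum|\widetilde\lambda_i-\lambda_i(s)|\le am$.

Let $n^\tau$ be a Poisson vector with means $\tau\lambda_i(S)$. Then $\mathbb EF_S(n^\tau)=\Pr[|\hat s-S|>r]$, so Markov's inequality gives
$$\Pr[S\notin\mathcal G(n^\tau)]\le e^{-(\tau K(v|a)+2\delta)m}.$$
Apply Lemma D.2 for each $s$ and average:
$$\Pr[S\notin\mathcal G(\widetilde Y)]\le e^{-\delta m}+O(1/m).$$

*Step 3: the estimator.* Draw $S^*$ from the conditional law of $S$ given $\widetilde Y$. The pairs $(S,\widetilde Y)$ and $(S^*,\widetilde Y)$ have the same law. Thus both $S$ and $S^*$ belong to $\mathcal G(\widetilde Y)$ except with probability $O(1/m)$. Step 1 finishes the proof. ∎

### E.2. Efficient Codes Saturate the Distance Bound

**Proposition E.2.** *Consider an efficient scalable code with budget $c$. Let $S,S'$ be independent and uniform on a cube $Q$ of side $L$. Uniformly in $Q$,*
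$$\mathbb E\big|d_1^Q(S,S')-2c\log L\big|=o(\log L).$$
*If $b>0$, the same holds for $d_2^Q$.*

*Proof.* By (3.1), it suffices to prove the lower bound $(2c-o(1))\log L$ on $\mathbb Ed_2^Q$ when $b>0$, and on $\mathbb Ed_1^Q$ when $b=0$. All estimates below are uniform in $Q$.

**Case $b>0$.** Take $(v_*,\tau_*)$ from Lemma D.1. Fix $v\in(v_*,a)$ and put $\tau=\tau_*$. Then $\nu\Gamma<E(c)$, so we can choose $\delta>0$ and $q\in(0,1)$ with
$$(\nu+\delta)(\Gamma+3\delta)<E(c)-p(1-q).\tag{E.1}$$
Fix an integer $J$. For $0\le j\le J$, let $Q_j$ be the dyadic subcube of $Q$ that contains $S$ and has side $\ell_j\in[L^{q^j},2L^{q^j})$. Thus $Q=Q_0\supseteq\dots\supseteq Q_J$, and every $\ell_j$ tends to infinity with $L$.

For $j<J$, condition on $Q_j$, so that $S$ is uniform on it. For large $L$, the budget in $Q_j$ allows us to take $m=(\nu+\delta)\log\ell_j$ in Lemma E.1. By efficiency and Markov's inequality, some decoder for $Q_j$ satisfies
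$$\Pr[|\hat s-S|>\ell_{j+1}\mid Q_j]\le\frac{1+R_p(\ell_j)}{\ell_{j+1}^p}\le\ell_j^{-E(c)+p(1-q)+o(1)}\le e^{-(\Gamma+3\delta)m},$$
where the last step uses (E.1).

Let $Y$ be the weakened counts of $\mathcal N(Q)$. They include those of $\mathcal N(Q_j)$. By Lemma E.1, we can use $(Q_j,Y)$ and independent randomness to form a list of $O(1)$ cubes that contains $Q_{j+1}$ with probability $1-o(1)$. There are at most $L^D$ possible cubes, so Fano's inequality gives
$$H(Q_{j+1}\mid Q_j,Y)=o(\log L).$$
Summing over $j$, we obtain
$$I(S;Y)\ge H(Q_J)-H(Q_J\mid Y)\ge(D(1-q^J)-o(1))\log L.$$
Since $J$ is arbitrary, $I(S;Y)\ge(D-o(1))\log L$.

Now put
$$V=\liminf_{L\to\infty}\ \inf_Q\frac{\sum_i\operatorname{Var}g_i^Q(S)}{\log L}.$$
Lemma D.3 gives
$$D\le\tau_*\nu K(v|b)+\tau_*\mu(V-\nu).$$
Let $v\downarrow v_*$. The first term tends to $D$, and $\mu$ has a positive limit. Therefore $V\ge\nu$. The claim follows because $\mathbb Ed_2^Q=2(a-b)\sum_i\operatorname{Var}g_i^Q(S)$.

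**Case $b=0$.** Here $E(c)=c$. Fix a small $\delta>0$. Some decoder satisfies
$$\Pr[|\hat s-S|>L^{1-\delta}]\le L^{-c+p\delta+o(1)}.$$
Hence, with probability $1-o(1)$, we have $|S-S'|>2L^{1-\delta}$, and the conditional probability of such an error is at most $L^{-c+2p\delta}$ at both locations. Put
$$X=a\sum_i g_i(S),\qquad X'=a\sum_i g_i(S'),\qquad Z=a\sum_i\min\{g_i(S),g_i(S')\}.$$

The counts at $S$ are the sum of a Poisson vector with means $\min\{\lambda_i(S),\lambda_i(S')\}$ and an independent vector that vanishes with probability $e^{-(X-Z)}$. The same holds at $S'$, with $X'$ in place of $X$. Under the common law, one of the two error events has probability at least $1/2$. So one of the conditional error probabilities is at least $\frac12e^{-(\max(X,X')-Z)}$. Consequently, with probability $1-o(1)$,
$$\max(X,X')-Z\ge(c-3p\delta)\log L.$$

On this event the budget gives $Z\le(3p\delta+o(1))\log L$. Since $X$ and $X'$ are independent and identically distributed, each is at least $(c-3p\delta)\log L$ with probability $1-o(1)$. Therefore
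$$d_1^Q=X+X'-2Z\ge(2c-12p\delta-o(1))\log L$$
with probability $1-o(1)$. Let $\delta\downarrow0$. ∎

### E.3. Proof of Theorem 4.1

The bound $\theta_p\ge0$ holds by definition. Suppose that $\theta_p<p-E(c)$. Since $E$ is continuous and unbounded, there is $c'>c$ with $E(c')=p-\theta_p\in(0,p]$. The code also has budget $c'$, and is efficient for that budget. Proposition E.2 gives $\mathbb Ed_1^Q=(2c'+o(1))\log L$. This contradicts (3.1) and the budget $c$.

The codes that attain equality are constructed in Appendix E.7. ∎

### E.4. Proof of Theorem 4.2

Let $(S,S')$ be an $\ell$-pair in $Q$, drawn from the subcube $Q'$. By scaling, $\mathbb E|d_{\mathbb H}(S,S')-2c\log\ell|=O(1)$. Monotone recruitment gives $d_1^{Q'}\le d_1^Q$ and $d_2^{Q'}\le d_2^Q\le d_1^Q$. By Proposition E.2 applied to $Q'$, it remains to show that
$$\mathbb Ed_1^Q(S,S')\le(2c+o(1))\log\ell.\tag{E.2}$$
For type F, this follows from (3.1), since $d_1^Q=d_1^{Q'}$.

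For type P, give the pairs $(i,u)\in\mathcal N(Q)\times(b,a)$ the product $\pi$ of counting measure and Lebesgue measure. Write $B=\{\lambda_i>u\}$. Then
$$d_1^Q(s,s')=\int|\mathbf 1_B(s)-\mathbf 1_B(s')|\,d\pi.$$
For every $s\in\mathbb R^D$ and $R\ge1$, we claim that
$$\pi\{s\in B,\ \operatorname{diam}B\le R\}\le C(4R).\tag{E.3}$$
Indeed, for each such $(i,u)$, the cube $Q''$ of side $4R$ centered at $s$ contains both $s_i$ and a point outside $B$. Thus $i\in\mathcal N(Q'')$ and $\inf_{Q''}\lambda_i\le u<\lambda_i(s)$. Integrating over $(i,u)$ proves (E.3).

Put $R_0=\ell\log\ell$. By (E.3), the sets of diameter at most $R_0$ contribute at most $2C(4R_0)\le(2c+o(1))\log\ell$ to the distance.

Sets of diameter greater than $3\Lambda\sqrt D\,L$ contain $Q$ and contribute nothing. Discard them. All remaining sets lie in one cube of side $O(L)$. Consider those with diameter in $(R,2R]$. Integrating (E.3) over $s$ shows that these sets satisfy
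$$\int\operatorname{vol}(B)\,d\pi\le O(L^D)\,C(8R).$$
Convexity and the inner ball give, for every vector $h$,
$$\operatorname{vol}(B\triangle(B-h))\le2|h|(\operatorname{diam}B)^{D-1}=O\big(\operatorname{vol}(B)\,|h|/R\big).$$
The pair $(S,S')$ has density at most $(L\ell)^{-D}$, supported on $|S-S'|_\infty\le\ell$. Hence $B$ contains exactly one of the two points with probability $O(L^{-D}\operatorname{vol}(B)\,\ell/R)$. The sets under consideration therefore contribute $O(\ell\log R/R)$ to the expected distance.

The sum over $R=R_0,2R_0,4R_0,\dots$ is $O(1)$. This proves (E.2). ∎

### E.5. Proof of Theorem 4.3

We may assume $E(c)>0$, since otherwise the tail bound is trivial. Fix $s\in Q$, and let $s_0$ be the template of its subcube. Consider the $O(2^{kD})$ templates $t$ with $2^k\le|t-s|<2^{k+1}$. Take baselines and evoked parts relative to the cube of side $2^{k+3}$ centered at $s$, and put $m=\nu k\log2$. Error terms below are as $k\to\infty$, uniformly in $Q$, $s$ and $t$.

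**The geometry makes the patterns almost binary and disjoint.** Write $g_i=g_i(s)$ and $g_i'=g_i(t)$. The budget bounds each of $\sum g_i$ and $\sum g_i'$ by $m+o(m)$. Hyperbolicity gives $\sum(g_i-g_i')^2\ge2m-o(m)$. Put
$$\chi_i=g_i+g_i'-(g_i-g_i')^2=g_i(1-g_i)+g_i'(1-g_i')+2g_ig_i'\ge0.\tag{E.4}$$
It follows that $\sum\chi_i=o(m)$, and that both $\sum g_i$ and $\sum g_i'$ equal $m+o(m)$.

The point $(\underline f_i,g_i,g_i')$ is within $\ell^1$-distance $4\chi_i$ of the set
$$\{(u,0,0):0\le u\le1\}\cup\{(0,1,0),(0,0,1)\}.$$
To see this, if $g_i,g_i'\le\frac12$, use $g_i+g_i'\le2\chi_i$. If $g_i>\frac12$, use $\underline f_i\le1-g_i$ and $2(1-g_i)+g_i'\le4\chi_i$. The case $g_i'>\frac12$ is symmetric.

Let $\psi$ be a Lipschitz function on $[0,1]^3$ with $\psi(u,0,0)=0$. The function $\psi(u,g,g')-g\psi(0,1,0)-g'\psi(0,0,1)$ vanishes on the set above. Therefore
$$\sum_i\psi(\underline f_i,g_i,g_i')=m[\psi(0,1,0)+\psi(0,0,1)]+o(m).\tag{E.5}$$

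**Scores.** Put $W_t=\sum n_ig_i(t)$ and $W_0=\sum n_ig_i(s_0)$. By (3.1) in a unit cube, $\sum|g_i(s_0)-g_i(s)|=O(1)$. Hence $s_0$ can be replaced by $s$ at cost $O(1)$ in the two deterministic sums below.

If $\hat s=t$, then $t$ scores at least as high as $s_0$. By (E.5),
$$W_t-W_0\ge\tfrac12\sum_i(\lambda_i(t)+\lambda_i(s_0))(g_i(t)-g_i(s_0))=o(m).$$
Also, for fixed $x,y\ge0$, the Poisson moment generating function and (E.5) give
$$\log\mathbb Ee^{xW_t-yW_0}=\sum_i\lambda_i(s)\big(e^{xg_i(t)-yg_i(s_0)}-1\big)=m\big[b(e^x-1)+a(e^{-y}-1)\big]+o(m).$$

Choose $v\in(0,a)$, $y=\log(a/v)$ and $x\ge y$. Apply Markov's inequality to $e^{-yW_0}$, and then to $\exp\{x(W_t-W_0)+(x-y)(W_0-vm)\}$. We obtain
$$\Pr[W_0\le vm]\le e^{-mK(v|a)+o(m)},\tag{E.6}$$
$$\Pr[\hat s=t,\ W_0>vm]\le e^{-m[K(v|a)+xv-b(e^x-1)]+o(m)}.\tag{E.7}$$
When $x=y$, the bound (E.7) holds without the condition $W_0>vm$.

**Choice of parameters.** If $b>0$, take $v=v_*$ and $x=\log(v_*/b)\ge y$. The bracket in (E.7) is then $K(v_*|a)+K(v_*|b)$. There are two cases, by Lemma D.1.

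- If $\tau_*=1$, then $\nu K(v_*|a)=E(c)$ and $\nu K(v_*|b)=D$. Add (E.6) to the sum of (E.7) over $t$.
- Otherwise $x=y$, the bracket equals $G(1)$, and $\nu G(1)-D=E(c)$. Sum the unconditioned form of (E.7) over $t$.

In both cases,
$$\Pr[2^k\le|\hat s-s|<2^{k+1}]\le2^{-k(E(c)-o(1))}.\tag{E.8}$$
If $b=0$, take $v$ small and then $x\ge y$ so large that $\nu xv\ge D$. The same summation gives the exponent $\nu K(v|a)$, which tends to $c=E(c)$ as $v\downarrow0$. So (E.8) holds here too.

Summing (E.8) over $k$ proves the tail bound. Since $|\hat s-s|\le\sqrt D\,L$, integration gives the upper bounds on $R_p$. Appendix E.3 gives the matching lower bound on $\theta_p$. ∎

### E.6. Proof of Corollary 4.4

Let $S'$ be an independent copy of $S$, and write $g_i=g_i^Q(S)$ and $g_i'=g_i^Q(S')$. We have $|g_i-g_i'|=g_i+g_i'-2\min(g_i,g_i')$. Proposition E.2 and the budget therefore give
$$\mathbb E\Big|\sum_i g_i-\nu\log L\Big|=o(\log L),\qquad\sum_i(\mathbb Eg_i)^2\le\mathbb E\sum_i\min(g_i,g_i')=o(\log L).$$

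For (1), apply the Cauchy–Schwarz inequality $(\sum\mathbb Eg_i)^2\le N(Q)\sum(\mathbb Eg_i)^2$.

For (2), combine the identity (E.4) with Proposition E.2 for $d_2$.

For (3), note that
$$\#\{i:g_i^Q(S)>\tfrac12\}\le\#\{i:\sigma_i(S)\le L\}\le\#\{i:g_i^{5Q}(S)>\tfrac12\}.$$
We have $|\mathbf 1_{g>1/2}-g|\le2g(1-g)$. Moreover, the law of $S$ has density at most $5^D$ relative to the uniform law on $5Q$. Apply (2) and the first estimate above in $Q$ and in $5Q$. Both outer counts are then within $o(\log L)$ of $\nu\log L$ in mean. ∎

### E.7. Proof of Theorem 4.5

**Single fields.** For $j\ge0$, partition $\mathbb R^D$ into the *level-$j$ tiles*
$$2^j\big(z+[\tfrac14,\tfrac54)^D\big),\qquad z\in\mathbb Z^D.$$
Let $z_j(s)$ be the index of the tile containing $s$. Assign to each level-$j$ tile
$$m_j=\lceil\nu(j+1)\log2\rceil-\lceil\nu j\log2\rceil$$
cells, with mean count $a$ on the tile and $b$ elsewhere. The numbers $m_j$ are bounded, and $\sum_{j\le k}m_j=\nu k\log2+O(1)$. With the tile centers as cell centers, these tuning curves meet the shape condition of type P.

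The coordinates of the faces and centers of level-$j$ tiles are odd multiples of $2^{j-2}$. Different levels therefore share no such coordinate. Given $Q$, let $k$ be the least integer with $2^k\ge3L$. Each coordinate projection of $3Q$ contains at most one multiple of $2^k$. Hence at most $D$ levels $j\ge k+2$ have a face or center coordinate in the corresponding projection. Call these levels exceptional. At every other level $j\ge k+2$, all cells are constant on $Q$, and none is recruited under rule P.

At any location, level $j$ contributes $(a-b)m_j$ expected spikes above the spontaneous level. Thus the cost is at most $c\log L+O(1)$, under both rules and for both costs in Remark 2.2. Each level $j\le k+1$ has $O((1+L/2^j)^D)$ cells that vary on $Q$, and each exceptional level has $O(1)$. So $N(Q)=O(L^D)$.

Under rule F,
$$d_1(s,s')=d_2(s,s')=2(a-b)\sum_jm_j\mathbf 1\{z_j(s)\ne z_j(s')\}.$$
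Every level with $2^j\le|s-s'|_\infty$ contributes to this sum. This gives $d_2\ge d_{\mathbb H}-O(1)$. The reverse inequality follows from (3.1) in a cube of side $1+|s-s'|_\infty$. Theorem 4.3 therefore applies.

Under rule P, every tile of side at most $L$ that meets $Q$ has its center in $3Q$. The same lower bound on $d_2^Q$ thus holds for all pairs in $Q$. Appendix E.5 uses only this lower bound and upper bounds on sums of evoked parts, and the latter persist when cells are deleted. The proof there applies to the recruited population, with constants independent of $Q$.

**Multiple fields.** Choose nondecreasing integers $M_j\ge2$ tending to infinity. Let $\alpha_0,\alpha_1,\dots$ be independent and uniform on $[0,1]^D$. Give the level-$j$ tile with index $z$ the color
$$\big\lfloor M_j\{\langle\alpha_j,z\rangle\}\big\rfloor,$$
where the braces denote the fractional part. For each color of level $j$, use $m_j$ cells with mean count $a$ on all tiles of that color and $b$ elsewhere.

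The cost bound is unchanged. With $k$ as above,
$$N(Q)=O\Big(1+\sum_{j\le k+1}M_j\Big).$$
This is at most $\omega(L)\log L$ for large $L$ if $M_j$ grows slowly enough.

Now let $k\ge0$ be arbitrary, and consider a pair with $2^k\le|s-s'|_\infty<2^{k+1}$. For $j\le k$, the integer vector $u_j=z_j(s)-z_j(s')$ is nonzero, and $|u_j-2^{-j}(s-s')|_\infty<1$. Hence
$$|u_k|_\infty\le2,\qquad|u_j-2u_{j+1}|_\infty\le2\quad(j<k).$$
Over all such pairs in $\mathbb R^D$, there are therefore at most $5^{D(k+1)}$ sequences $(u_0,\dots,u_k)$.

Call level $j$ *bad* for a sequence if $\langle\alpha_j,u_j\rangle$ is within $1/M_j$ of an integer. The two locations can share a color only at a bad level. For a fixed sequence, the levels are bad independently, with probabilities at most $2/M_j$. Fix $\varepsilon\in(0,1)$. The probability that some sequence has at least $\varepsilon k$ bad levels in $[\varepsilon k,k]$ is at most
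$$5^{D(k+1)}\,2^{k+1}\,\big(2/M_{\lceil\varepsilon k\rceil}\big)^{\varepsilon k}.$$
This is summable in $k$. Apply the Borel–Cantelli lemma for each rational $\varepsilon$. Almost surely, the number of bad levels is $o(k)$, uniformly over all the sequences.

Fix such a realization. Then $d_1=d_2\ge(2c-o(1))\log|s-s'|$ uniformly, and (3.1) gives the matching upper bound. The code is uniformly hyperbolic, so Theorem 4.3 applies. This proves Theorem 4.5 and completes the proof of Theorem 4.1. ∎
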